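# A Dvoretzky Theorem for Mixable Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The superprediction set of a mixable loss slides freely inside that of a scaled log loss, so the log loss plays the role of the Euclidean ball. We ask whether the analogy extends to Dvoretzky's theorem: does every mixable loss on many outcomes have a large, almost logarithmic projection? It does. Every 1-mixable proper loss on $n$ outcomes has a projection with $n^{c\varepsilon}$ outcomes whose radii of curvature, relative to the log loss, are all within $\varepsilon$ of one explicit number outside a set of volume $n^{-c\varepsilon}$. For uniform approximation of the superprediction set, the number of outcomes is $\exp(c\sqrt{\varepsilon\ln n})$. Both sizes are optimal up to the constant $c$, and the exceptional set cannot be removed. No differentiability is assumed.

## 1. Introduction

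A learner who forecasts a sequence of outcomes with the help of $N$ experts is charged according to a loss function $\ell$. If $\ell$ is $\eta$-mixable, Vovk's Aggregating Algorithm [Vov98] keeps the total charge within $\eta^{-1}\ln N$ of that of the best expert, however long the game lasts. This article studies what such losses look like when the number of outcomes is large.

### 1.1. The log loss as a ball

Cabrera Pacheco and Williamson [CW23] proved that a smooth proper loss $\ell$ is $\eta$-mixable exactly when its scaled superprediction set $\operatorname{spr}(\eta\ell)$ slides freely inside $\operatorname{spr}(\ell_{\log})$. Equivalently, all its radii of curvature, measured against those of the log loss, are at most $1/\eta$. The log loss thus takes the place of the ball in the classical theory of convex bodies.

The ball has another remarkable property. By the theorem of Dvoretzky [Dvo61], in the quantitative form of Milman [Mil71], every symmetric convex body of high dimension has an almost round shadow. We ask whether the log loss is unavoidable in the same way.

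Our shadows come from a simple subgame: nature names one of $k$ disjointly supported distributions, and the loss is averaged over the distribution named. Every such shadow of the log loss is a translate of the log loss, just as every shadow of a ball is a ball.

**Theorem 1.1 (Informal statement).** *Fix a small $\varepsilon>0$, let $n$ be large, and let $\ell$ be a fair, proper, 1-mixable loss on $n$ outcomes.*

1. *Some shadow with $n^{c\varepsilon}$ outcomes has all its relative radii within $\varepsilon$ of*
$$\frac{\text{Bayes risk of the uniform distribution}}{\ln n},$$
*except on a fraction $n^{-c\varepsilon}$ of the simplex.*
2. *Some shadow with $\exp(c\sqrt{\varepsilon\ln n})$ outcomes has, up to translation and error $\varepsilon$, the superprediction set of a multiple of the log loss.*
3. *Both sizes are optimal up to $c$. Statement (1) fails without the exceptional set, even for shadows with two outcomes.*

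### 1.2. Results and organization

Section 2 collects the consequences of sliding freely that we use. The results then appear as follows.

1. Section 3 proves the curvature statement (Theorem 3.1). It also gives a scale-invariant version, in which $\eta$ times the largest Bayes risk plays the part of Milman's critical dimension (Corollary 3.5).
2. Section 4 proves the statement about superprediction sets (Theorem 4.1).
3. Section 5 shows that a single Tsallis loss makes both theorems sharp. It then constructs a smooth loss none of whose shadows is close to logarithmic in the sense of sliding.

### 1.3. Setup

Let $\Delta^n$ be the probability simplex on $[n]=\{1,\dots,n\}$, with vertices $e_j$ and barycenter $\mathbf u$. Throughout, $n\ge3$ and $L=\ln n$. We write $|x|=\sum_j|x_j|$, and $\operatorname{vol}$ denotes the uniform probability measure on a simplex. The constants $c,C$, and those implied by $O(\cdot)$, are absolute.

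A loss is a map $\ell:\Delta^n\to[0,\infty]^n$, with the convention $0\cdot\infty=0$. It is *proper* if $q\mapsto\langle p,\ell(q)\rangle$ is minimized at $q=p$. The minimum $F(p)$ is the *Bayes risk*, which we assume finite. The loss is *fair* if $F(e_j)=0$ for all $j$. Subtracting a constant vector always achieves this. The log loss $\ell_{\log}(p)=(-\ln p_j)_j$ has the Shannon entropy $H$ as its Bayes risk.

The set $\operatorname{spr}(\ell)$ is the closure of $\{z\in\mathbb R^n: z\ge\ell(q)\text{ for some }q\}$. The loss is *$\eta$-mixable* if
$$\{a\in[0,1]^n:\ a\le e^{-\eta\ell(q)}\text{ for some }q\}\tag{1.1}$$
is convex. Replacing $\ell$ by $\eta\ell$, we usually take $\eta=1$.

**Definition 1.2.** A *$k$-frame* is a tuple $\mu=(\mu_1,\dots,\mu_k)$ of disjointly supported elements of $\Delta^n$. The corresponding *shadow* of $\ell$ is the proper loss
$$\ell^\mu_i(p)=\Big\langle\mu_i,\ \ell\Big(\sum_m p_m\mu_m\Big)\Big\rangle,\qquad p\in\Delta^k.$$
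Its Bayes risk is $F^\mu(p)=F(\sum_ip_i\mu_i)$.

Up to signs, the Bayes risk is the support function of the superprediction set. Passing to a shadow therefore projects that set by $z\mapsto(\langle\mu_i,z\rangle)_i$. The chain rule gives
$$H^\mu(p)=H(p)+\sum_ip_iH(\mu_i).\tag{1.2}$$

**Definition 1.3.** Suppose $F$ is twice differentiable at an interior point $p$. Its *relative radii* at $p$ are the eigenvalues of $-D^2F(p)$ with respect to the form $-D^2H(p)[v,v]=\sum_jv_j^2/p_j$ on $\{v:\sum_jv_j=0\}$.

For two outcomes there is one relative radius, the curvature quotient $\kappa_{\log}/\kappa_\ell$ of [Vov15, CW23]. All relative radii of $\theta\ell_{\log}$ equal $\theta$.

### 1.4. Motivation

The following heuristic is not used in the proofs. Let $F(p)$ be the mutual information across a channel with $n$ inputs. The function $\theta H$ corresponds to the erasure channel that delivers its input with probability $\theta$.

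To send a message $i$, draw $s$ uniformly from $[0,L]$ and transmit a random member of a random set of $e^s$ inputs reserved for $i$. As in wiretap coding [Wyn75], one expects the message to be decodable when $s<F(\mathbf u)$ and hidden when $s>F(\mathbf u)$. The result resembles an erasure channel with parameter
$$\theta_F:=F(\mathbf u)/L.$$

A general mixable loss comes with no channel and no decoder. We show that the same frame works nevertheless, and that it controls second derivatives.

### 1.5. Relation to previous works

The comparison with the log loss in [vERW12, Vov15, CW23] consists of inequalities. Čencov's theorem [Čen82] gives an equality: invariance under all frames forces a multiple of the Fisher metric $-D^2H$. We assume only the inequality, and obtain approximate equality on one frame. To our knowledge this question has not been considered before.

The closest earlier result is Krivine's theorem [Kri76], with its finite versions [Ros78, AM85]. The set (1.1) is the positive part of the unit ball of an unconditional norm, and $\theta\ell_{\log}$ corresponds to the $1/\theta$-norm. Krivine's theorem therefore yields almost logarithmic *sections* of superprediction sets, once unused outcomes are discarded. It does not address their projections or their curvature.

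We borrow from those works the ideas of spreading blocks over many scales and placing them at random. The profile in Section 3 is that of the embezzling states of van Dam and Hayden [vDH02]. Lemma 3.3 adapts the standard second-moment identity for the divergence operator of Malliavin calculus [Nua06]. Lemma 2.1 is known [CKLMS90, vERW12], and we include a proof that needs no regularity.

## 2. Consequences of Sliding Freely

Let $\mathcal M_n$ be the set of functions $F:\Delta^n\to\mathbb R$ that vanish at the vertices and for which both $F$ and $H-F$ are concave.

**Lemma 2.1.** *The Bayes risk of a fair, proper, 1-mixable loss belongs to $\mathcal M_n$.*

*Proof.* The function $F$ is concave, being an infimum of linear functions. Fix $p$ and put $a=e^{-\ell(p)}$. By properness, $a$ maximizes $\sum_jp_j\ln a_j$ over the convex set (1.1). Differentiating towards $a'=e^{-\ell(q)}$ gives $\sum_{j:p_j>0}p_ja'_j/a_j\le1$.

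If $\operatorname{supp}q\subset\operatorname{supp}p$, Jensen's inequality now yields
$$H(q)-F(q)\le\sum_jq_j\ln(a_j/p_j),$$
with equality at $q=p$. Hence $H-F$ is concave. ∎

For the examples in Section 5 we use the converse [vERW12, Theorem 10]. It states that a strictly proper loss, continuous on $\Delta^n$ and continuously differentiable in the interior, is 1-mixable if $H-F$ is concave.

Extend $H$ and $F\in\mathcal M_n$ to $\mathbb R^n_{\ge0}$ by homogeneity of degree one. Derivatives at $x$ are always taken within the open face $(0,\infty)^{\operatorname{supp}x}$. On that face $F$ and $H-F$ are concave and have a smooth sum. Thus $\nabla F$ exists, is locally Lipschitz, and is differentiable almost everywhere with symmetric derivative. At such points put
$$B(x)_{jm}=-x_jx_m\,\partial_j\partial_mF(x).$$
Homogeneity gives $B(x)\mathbf 1=0$.

**Lemma 2.2.** *Let $F\in\mathcal M_n$. Then $0\le F\le H$, and*
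$$0\le\partial_jF(x)\le\ln(|x|/x_j),\qquad 0\preceq B(x)\preceq\operatorname{diag}(x).\tag{2.1}$$
*If $y\neq0$ and $\operatorname{supp}y\subset\operatorname{supp}x$, then*
$$0\le\langle\nabla F(x),y\rangle-F(y)\le|y|\,\mathrm{KL}\Big(\frac y{|y|}\,\Big\|\,\frac x{|x|}\Big).\tag{2.2}$$
*Finally, $F$ is continuous, and for $x,x'\in[0,1]^n$,*
$$|F(x)-F(x')|\le3L|x-x'|+1/n.\tag{2.3}$$

*Proof.* Both $F$ and $H-F$ are superadditive and vanish on the axes, so both are nonnegative and nondecreasing. Together with their concavity, this gives (2.1). Applying the tangent plane inequality to each of them gives (2.2).

If $x,y\ge0$, $x+y\in[0,1]^n$ and $d=|y|>0$, then
$$0\le F(x+y)-F(x)\le H(x+y)-H(x)\le H(y)+H(|x|,d)\le d\ln\frac{en^2}{d}.$$
The last expression increases on $(0,n]$, tends to $0$ with $d$, and is at most $3Ld+1/n$. Now compare $x$ and $x'$ with their coordinatewise maximum. ∎

By (1.2), the relative radii of every shadow lie in $[0,1]$. So does $\theta_F$.

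## 3. Curvature of Shadows

**Theorem 3.1.** *Let $F\in\mathcal M_n$, $2\le k\le n$ and $0<\delta<1$. There is a $k$-frame $\mu$ such that, for all $p\in\Delta^k$ outside a set of volume at most $\delta$, every relative radius $r$ of $F^\mu$ at $p$ satisfies*
$$\Big|r-\frac{F(\mathbf u)}{\ln n}\Big|\le C\,\frac{\ln(k\delta^{-1}\ln n)}{\ln n}.$$

The Hessian of $F$ has no modulus of continuity, so concentration of measure cannot be applied to it directly. We choose the frame so that a point of the shadow reveals almost nothing about which outcome belongs to which block. Given that point, the Hessian is a fixed matrix tested in random directions, and the shadow is nearly umbilic. An integration by parts then identifies the common radius.

### 3.1. A random frame

Set
$$h=\ln(k^2L/\delta),\qquad w=L-11h,\qquad b=e^{-10h}.$$
We may assume that $n$ is large and $h\le L/50$, since otherwise any frame works.

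Independently for each $j\in[n]$, draw a label $I_j=i\in[k]$ and a level $\sigma_j=s\in[10h,L-h]$ with joint density $e^s/(nw)$. The total probability is at most $ke^{-h}/w\le1$. With the remaining probability, leave $j$ unlabelled.

Let $x^i_j=e^{-\sigma_j}$ if $I_j=i$, and $x^i_j=0$ otherwise. Put $m_i=|x^i|$, so that $\mathbb Em_i=1$. The frame will be $\mu_i=x^i/m_i$.

Until Section 3.4, fix $q\in\Delta^k$ with $\min_iq_i\ge e^{-h}$, and put
$$x=\sum_iq_ix^i,\qquad s_j=-\ln x_j.$$
Sums over $j$ run over the support of $x$. The pair $(I_j,s_j)$ has density
$$\frac{q_ie^s}{nw}\qquad\text{on}\qquad10h-\ln q_i\le s\le L-h-\ln q_i.\tag{3.1}$$

All these intervals contain the *bulk* $J=[11h,L-h]$. On $J$, the level $s_j$ has density $e^s/(nw)$, and the conditional law of $I_j$ given $s_j$ is exactly $q$.

We have $x_j\le b$ and $\mathbb E|x|=1$. Hence, for functions $\psi_j$ bounded by $1$,
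$$\operatorname{Var}\sum_jx_j\psi_j(I_j,s_j)\le\mathbb E\sum_jx_j^2\le b.\tag{3.2}$$
Given its support, $x$ has an absolutely continuous law. So $B=B(x)$ exists almost surely, and $\|B\|_{\rm op}\le b$ by (2.1).

### 3.2. The shadow is nearly umbilic

Let $\mathbf 1_i$ be the indicator vector of $\{j:I_j=i\}$, and define a $k\times k$ matrix by $M_{ii'}=\mathbf 1_i^\top B\mathbf 1_{i'}$. Call $\phi\in\mathbb R^k$ *normalized* if $\sum_iq_i\phi_i=0$ and $\sum_iq_i\phi_i^2=1$.

**Lemma 3.2.** *There is a random variable $R\ge0$ with $\mathbb ER\le4e^{-3h}$ such that, for every normalized $\phi$,*
$$\Big|\phi^\top M\phi-\sum_{j:s_j\in J}B_{jj}\Big|\le\frac hw+R.$$

*Proof.* Condition on $x$. Then $B$ is fixed and the labels are independent. Changing $I_j$ changes $M_{ii'}$ by at most
$$|(B\mathbf 1_i)_j|+|(B\mathbf 1_{i'})_j|+B_{jj}.$$
By (2.1), $\|B\mathbf 1_i\|_2^2\le b\,\mathbf 1_i^\top B\mathbf 1_i\le b|x|$ and $\sum_jB_{jj}^2\le b|x|$. The Efron–Stein inequality bounds a variance by half the expected sum of the squared changes under resampling [BLM13, Theorem 3.1]. Thus
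$$\operatorname{Var}(M_{ii'}\mid x)\le5b|x|.$$

We next compute the conditional mean of $\phi^\top M\phi=\sum_{j,m}B_{jm}\phi_{I_j}\phi_{I_m}$. When $s_j\in J$, the variable $\phi_{I_j}$ has conditional mean $0$ and variance $1$. The terms with at least one index in the bulk therefore contribute exactly $\sum_{s_j\in J}B_{jj}$.

By (2.1), the remaining terms sum to a number between $0$ and $\sum_i\phi_i^2z_i$, where
$$z_i=\sum_{j:\,I_j=i,\ s_j\notin J}x_j.$$
By (3.1) and (3.2), $\mathbb Ez_i=q_ih/w$ and $\operatorname{Var}z_i\le b$. Since $\|\phi\|_2^2\le e^h$, the claim holds with
$$R=e^h\big\|M-\mathbb E[M\mid x]\big\|_{\rm HS}+e^h\sum_i\big|\mathbb E[z_i\mid x]-\mathbb Ez_i\big|.$$
Indeed, $\mathbb ER\le e^hk(\sqrt{5b}+\sqrt b)\le4e^{-3h}$. ∎

### 3.3. The common radius

Let $J_-=[11h,12h]$ and $J_+=[L-2h,L-h]$. Let $\chi$ vanish outside $J$, rise linearly to $1$ on $J_-$, equal $1$ between $J_-$ and $J_+$, and fall linearly to $0$ on $J_+$. Let $y^\pm$ be the vector obtained from $x$ by keeping only the coordinates with $s_j\in J_\pm$.

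**Lemma 3.3.** *We have*
$$\sum_j\chi(s_j)B_{jj}=\frac1h\langle\nabla F(x),y^+-y^-\rangle+Z,\qquad\mathbb EZ^2\le10L^2b.$$

*Proof.* Put $V_j=\chi(s_j)\,\partial_jF(x)$, regarded as a function of the levels, and
$$Z_j=x_j\frac{\partial V_j}{\partial s_j}=\chi(s_j)B_{jj}+\chi'(s_j)\,x_j\,\partial_jF(x).$$
Set $Z_j=0$ for unlabelled $j$. The identity holds with $Z=\sum_jZ_j$.

Since $x_j\ge1/n$ on the support and $|x|\le n$, (2.1) gives $|Z_j|\le3Lx_j$. Hence $\sum_j\mathbb EZ_j^2\le9L^2b$.

Now let $j\ne m$, and condition on all other coordinates of $x$. The map $(s_j,s_m)\mapsto(V_j,V_m)$ is Lipschitz on the square $J^2$. On each side of the square, one of its components vanishes identically. By Green's formula its Jacobian integrates to $\oint V_j\,dV_m=0$, that is,
$$\iint_{J^2}\frac{\partial V_j}{\partial s_j}\frac{\partial V_m}{\partial s_m}=\iint_{J^2}\frac{\partial V_j}{\partial s_m}\frac{\partial V_m}{\partial s_j}.$$

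On $J^2$, the density of $(s_j,s_m)$ multiplied by $x_jx_m$ is constant. Also $x_j\,\partial V_j/\partial s_m=\chi(s_j)B_{jm}$. It follows that
$$\mathbb E[Z_jZ_m]=\mathbb E\big[\chi(s_j)\chi(s_m)B_{jm}^2\big].$$
These terms sum to at most $\mathbb E\|B\|_{\rm HS}^2\le b\,\mathbb E\operatorname{tr}B\le b$. ∎

**Lemma 3.4.** *With probability at least $1-Ce^{-2h}$, every normalized $\phi$ satisfies*
$$|\phi^\top M\phi-\theta_F|\le Ch/L.$$

*Proof.* Each coordinate of $y^\pm$ has mean $h/(nw)$. By Euler's identity, $\langle\nabla F(\mathbf u),y^+\rangle$ has mean $hF(\mathbf u)/w$. Consider the variables
$$R,\qquad Z,\qquad|x|-1,\qquad|y^\pm|-\frac hw,\qquad\langle\nabla F(\mathbf u),y^+\rangle-\frac hwF(\mathbf u).$$
By the last two lemmas, (2.1) and (3.2), each has mean absolute value at most $Ce^{-3h}$. With the stated probability, all are therefore at most $e^{-h}\le1/(4L)$ in absolute value. We work on this event, where $|x|\le2$ and $h/(2w)\le|y^\pm|\le2h/w$.

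Since $0\le B_{jj}\le x_j$, replacing $\sum_{s_j\in J}B_{jj}$ by $\sum_j\chi(s_j)B_{jj}$ costs at most $|y^+|+|y^-|$. Lemmas 3.2 and 3.3 give
$$\phi^\top M\phi=\frac1h\langle\nabla F(x),y^+-y^-\rangle+O(h/w).$$

On the support of $y^-$, (2.1) gives $0\le\partial_jF(x)\le12h+\ln2$. So $y^-$ contributes $O(h/w)$.

For $y^+$, apply (2.2) at $x$ and at $\mathbf u$. The two divergences are at most $\ln(|x|/|y^+|)\le h$ and $\ln(e^{2h}/|y^+|)\le3h$, respectively. Hence
$$\langle\nabla F(x),y^+\rangle=\langle\nabla F(\mathbf u),y^+\rangle+O(h^2/w)=\frac hw\big(F(\mathbf u)+O(h)\big).$$
Finally, $w=L-11h$ and $0\le F(\mathbf u)\le L$, so $F(\mathbf u)/w=\theta_F+O(h/L)$. ∎

### 3.4. Proof of Theorem 3.1

Let $\mathcal Q$ be the random set of those $q$ with $\min_iq_i\ge e^{-h}$ for which $B$ fails to exist or the conclusion of Lemma 3.4 fails. We have $\operatorname{Var}m_i\le b$. By Fubini's theorem, some realization satisfies
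$$\operatorname{vol}\mathcal Q+\sum_i|m_i-1|\le Ce^{-2h}\le e^{-h}.$$
Fix this realization and put $\mu_i=x^i/m_i$.

Given $p$, define $q\in\Delta^k$ by $q_i\propto p_i/m_i$. Then $\sum_ip_i\mu_i$ is proportional to $\sum_iq_ix^i$.

A uniform $p$ is obtained by normalizing $k$ independent standard exponential variables. Exponential laws of rates $1$ and $m$ are within $|m-1|$ in total variation. So the law of $q$ is within $\sum_i|m_i-1|$ of uniform. Moreover, $\operatorname{vol}\{\min_iq_i<e^{-h}\}\le k^2e^{-h}$. The conclusion of Lemma 3.4 thus holds at $q$ for all $p$ outside a set of volume at most $(k^2+1)e^{-h}\le\delta$.

At such a $p$, write a nonzero tangent vector as $v_i=p_i\phi_i$. By homogeneity,
$$\frac{D^2F^\mu(p)[v,v]}{D^2H(p)[v,v]}=\frac{\phi^\top M\phi}{\min_t\sum_iq_im_i(\phi_i-t)^2}=\big(1+O(1/L)\big)\frac{\phi^\top M\phi}{\operatorname{Var}_q\phi}.$$
Since $M\mathbf 1=0$, the last quotient is unchanged when $\phi$ is normalized. Every relative radius is therefore $\theta_F+O(h/L)$. ∎

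### 3.5. A scale-invariant form

If the relative radii of a smooth loss are at least $1/\gamma$, as in the curvature criterion for fundamentality [Vov15], then $\theta_F\ge1/\gamma$. Much less is needed to obtain a nonzero multiple of the log loss.

**Corollary 3.5.** *Let $\ell$ be fair, proper and $\eta$-mixable, and put $D=\eta\max_pF(p)$. Suppose that $0<\varepsilon<1$, that $\varepsilon D\ge C\ln(1+\ln n)$, and that $2\le k\le e^{c\varepsilon D}$. Then there are a $k$-frame $\mu$ and a number $\theta>0$ such that all relative radii of $F^\mu$ lie in $[(1-\varepsilon)\theta,(1+\varepsilon)\theta]$ outside a set of volume at most $e^{-c\varepsilon D}$.*

*Proof.* Scale so that $\eta=1$, and order the outcomes so that a maximizer $p$ of $F$ is nonincreasing. Then $p=\sum_m\lambda_m\mathbf u_m$ is a mixture of the uniform distributions $\mathbf u_m$ on $[m]$. Let $\pi\in\Delta^n$ have $\pi_j\propto1/j$. Concavity of $H-F$ gives
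$$D-\sum_m\lambda_mF(\mathbf u_m)\le\sum_m\lambda_m\mathrm{KL}(\mathbf u_m\|p)\le\sum_m\lambda_m\mathrm{KL}(\mathbf u_m\|\pi)\le\ln(1+\ln n).$$
Hence some $m$ has $\ln m\ge F(\mathbf u_m)\ge D/2$. In particular, $m\ge\max(k,3)$.

Apply Theorem 3.1 on the face $\Delta^m$ with $\delta=e^{-c\varepsilon D}$. The error relative to $\theta=F(\mathbf u_m)/\ln m$ is $O(c\varepsilon+D^{-1}\ln\ln n)$. This is at most $\varepsilon$ for suitable $c$ and $C$. ∎

## 4. Superprediction Sets of Shadows

We now ask for an approximation valid on the whole simplex. In terms of sets, the inequality $|F^\mu-t-\theta H|\le\varepsilon$ says that the projection of $\operatorname{spr}(\ell)$ lies between the two translates $\operatorname{spr}(\theta\ell_{\log})+(t\pm\varepsilon)\mathbf 1$.

**Theorem 4.1.** *Let $F\in\mathcal M_n$, $2\le k\le n$ and $0<\delta\le1$. There are a $k$-frame $\mu$, a number $t$, and $\theta\in[0,1]$ with $|\theta-\theta_F|\le\delta$, such that*
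$$\sup_{p\in\Delta^k}\big|F^\mu(p)-t-\theta H(p)\big|\le\frac{C\ln^2k}{\delta^2\ln n}.$$

In this section we set
$$h=\ln k,\qquad w=c_0\delta L,\qquad b=e^{-w},$$
where $c_0\le1/10$ is a small absolute constant. The goal is an error $O(Lh^2/w^2)$. A frame of point masses has error at most $h$. We may therefore assume $w^2\ge KhL$ for a large absolute constant $K$. Then $w$ is large, $L\le w^2$, and $h\le w/10$.

### 4.1. Averaging the Bayes risk

Give $\Omega=(0,n)\times\mathbb R/\mathbb Z$ its Lebesgue measure, and let $U_1,\dots,U_n$ be independent uniform points of $\Omega$. For a probability density $f\le b$ on $\Omega$, put
$$x_f=(f(U_j))_{j\le n},\qquad\bar F(f)=\mathbb EF(x_f).$$
Then $\mathbb E|x_f|=1$, and $\bar F(f)$ depends only on the distribution of the values of $f$.

**Lemma 4.2.** *For such densities,*
$$|\bar F(f)-\bar F(g)|\le3L\|f-g\|_1+1/n.\tag{4.1}$$
*If $f=\int f_\omega\,dP(\omega)$ is a mixture of such densities, then*
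$$0\le\bar F(f)-\int\bar F(f_\omega)\,dP\le\int\mathrm{KL}(f_\omega\|f)\,dP+b.\tag{4.2}$$

*Proof.* The first bound follows from (2.3). For the second, the Jensen gap of $\bar F$ lies between $0$ and that of $\bar H$. Moreover,
$$\bar H(f)=-\int f\ln f+\mathbb E\big[|x_f|\ln|x_f|\big],$$
and the last term lies between $0$ and $\operatorname{Var}|x_f|\le b$. ∎

We also use the elementary bound
$$f\le e^\xi g\quad\Longrightarrow\quad\mathrm{KL}(f\|g)\le(1+\xi)\|f-g\|_1.\tag{4.3}$$
It holds because $y\ln y\le(1+\xi)(y-1)_+$ for $0\le y\le e^\xi$.

### 4.2. A smooth profile

Fix a $C^2$ probability density on $\mathbb R$ supported in $[0,1]$, and let $\nu$ be its dilation to $[0,w]$. Then $\nu\le1$, $\|\nu'\|_1=O(1/w)$ and $\|\nu''\|_1=O(1/w^2)$. For $w\le a\le L-w$, define
$$f_a(r,\tau)=\frac{\nu(\ln r-a)}r,\qquad\psi(a)=\bar F(f_a).$$
The function $f_a$ is a density, bounded by $e^{-a}$ and supported where $e^a\le r\le e^{a+w}$.

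For $a\le L-2w$, put $\theta(a)=(\psi(a+h)-\psi(a))/h$. Choose disjointly supported translates $f^1,\dots,f^k$ of $f_a$ in the variable $r$. They fit in $\Omega$ because $ke^{a+w}\le n$.

**Lemma 4.3.** *If $a\in[w,L-2w]$ and $\min_ip_i\ge e^{-w}$, then*
$$\bar F\Big(\sum_ip_if^i\Big)=\psi(a)+\theta(a)H(p)+O(Lh^2/w^2).$$

*Proof.* Put $\xi_i=-\ln p_i$. The indices with $\xi_i>s$ carry mass at most $ke^{-s}$, so $\sum_ip_i\xi_i^2\le h^2+2h+2\le9h^2$.

Cut the circle into arcs of lengths $p_i$, and let $g=f_{a+\xi_i}$ over the $i$th arc. Since $f_{a+\xi_i}(r,\tau)=p_if_a(p_ir,\tau)$, the functions $g$ and $\sum_ip_if^i$ have the same distribution of values.

The average of the rotations of $g$ is $\bar g=\sum_ip_if_{a+\xi_i}$. We have $f_{a+\xi_i}\le e^{\xi_i}\bar g$ and $\|f_{a+\xi_i}-\bar g\|_1=O((\xi_i+h)/w)$. By (4.2) and (4.3),
$$\bar F(g)=\bar F(\bar g)+O(h^2/w).$$

Now let $\lambda=H(p)/h$ and $\tilde g=(1-\lambda)f_a+\lambda f_{a+h}$. Both $\bar g$ and $\tilde g$ are mixtures of shifts of the profile, with the same mean shift $H(p)$. Taylor's formula gives
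$$\|\bar g-\tilde g\|_1\le\tfrac12\|\nu''\|_1\Big(\sum_ip_i\xi_i^2+h^2\Big)=O(h^2/w^2).$$
By (4.1), $\bar F(\bar g)=\bar F(\tilde g)+O(Lh^2/w^2)$.

Finally, apply (4.2) and (4.3) to the two-term mixture $\tilde g$. Using $\lambda(1-\ln\lambda)\le1$, and the same bound for $1-\lambda$, we get
$$\bar F(\tilde g)=(1-\lambda)\psi(a)+\lambda\psi(a+h)+O(h/w).\qquad∎$$

### 4.3. Proof of Theorem 4.1

We first choose $a$. The entropy of $f_a$ is at most $a+w$, so
$$0\le\psi(a)\le a+w+1.$$
The constant density $1/n$ is the average of the cyclic translates of $f_a$ in $r$. So (4.2) gives
$$0\le F(\mathbf u)-\psi(a)\le L-a+1.$$
Average $\theta(a)$ over the points $a=w,w+h,w+2h,\dots$ in $[w,L-2w]$. The sum telescopes, and the average is $\theta_F+O(w/L)$. Since $\psi$ is continuous, some $a\in[w,L-2w]$ attains this average. For small $c_0$ it satisfies $|\theta(a)-\theta_F|\le\delta$.

Let $N=\lfloor e^{w/4}\rfloor$, and let $\mathcal P$ consist of the points of $\Delta^k$ whose coordinates are positive multiples of $1/N$. This set has at most $\exp(we^{w/10})$ elements. Every point of $\Delta^k$ is within $O(k/N)$ of it in the norm $|\cdot|$.

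Put $x^i=x_{f^i}$. By Lemma A.1, each of the inequalities
$$\big||x^i|-1\big|\le e^{-w/4},\qquad\Big|F\Big(\sum_ip_ix^i\Big)-\bar F\Big(\sum_ip_if^i\Big)\Big|\le e^{-w/4}\quad(p\in\mathcal P)$$
fails with probability at most $6\exp(-e^{w/4}/(5w^2))$. Some realization therefore satisfies all of them.

Set $\mu_i=x^i/|x^i|$. By (2.3), applied to $F$ and to $H$, normalizing the blocks and passing from $\mathcal P$ to $\Delta^k$ costs
$$O\big(L(e^{-w/4}+k/N)+1/n\big)=O(w^2e^{-w/8}).$$
With Lemma 4.3, we obtain
$$\sup_p\big|F^\mu(p)-\psi(a)-\theta(a)H(p)\big|\le\varepsilon,\qquad\varepsilon=O(Lh^2/w^2).$$

It remains to put $\theta$ in $[0,1]$. By (1.2), the value of $F^\mu$ at the barycenter exceeds its mean over the vertices by a number in $[0,h]$. Hence $-2\varepsilon\le h\theta(a)\le h+2\varepsilon$. Replacing $\theta(a)$ by the nearest point of $[0,1]$ adds at most $2\varepsilon$ to the error and does not increase the distance to $\theta_F$. ∎

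## 5. Limits of the Comparison

### 5.1. Optimality of the two rates

Let $\beta=1/\ln n$, and consider the Tsallis loss and its Bayes risk,
$$\ell_j(p)=\frac1{\beta(1+\beta)}-\frac{p_j^\beta}\beta+\frac{\sum_mp_m^{1+\beta}}{1+\beta},\qquad F(p)=\frac{1-\sum_jp_j^{1+\beta}}{\beta(1+\beta)}.$$
This loss is fair and strictly proper. It is 1-mixable because $-D^2F=\operatorname{diag}(p_j^{\beta-1})\preceq\operatorname{diag}(1/p_j)$.

**Proposition 5.1.** *For this loss and every $k$-frame $\mu$, the following hold.*

1. *If $k$ exceeds an absolute constant, then the largest and smallest relative radii of $F^\mu$ differ by at least $c\ln k/\ln n$ on a set of volume at least $3/4$.*
2. *If $k\ge3$, then for all $\theta\in\mathbb R$ and $z\in\mathbb R^k$,*
$$\sup_p\big|F^\mu(p)-\langle z,p\rangle-\theta H(p)\big|\ge c\ln^2k/\ln n.$$

*Proof.* Put $a_i=\sum_j\mu_i(j)^{1+\beta}$. Then $a_i\ge n^{-\beta}=1/e$, and
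$$F^\mu(p)=\frac{1-\sum_ia_ip_i^{1+\beta}}{\beta(1+\beta)}.$$

(1) In the direction $e_i-e_{i'}$, the quotient $D^2F^\mu/D^2H$ is a weighted mean of $a_ip_i^\beta$ and $a_{i'}p_{i'}^\beta$. Write a uniform $p$ as $p_i=E_i/S$, where the $E_i$ are independent standard exponentials with sum $S$. Let $a_*$ be a median of the $a_i$. As $k\to\infty$, the following hold with probability tending to one, uniformly in $\mu$:

- $S\le2k$;
- two indices with $a_i\le a_*$ have $E_i\le k^{-1/2}$;
- two indices with $a_i\ge a_*$ have $E_i\ge1$.

The quotients in the two corresponding directions differ by at least
$$a_*S^{-\beta}(1-k^{-\beta/2})\ge e^{-3}(1-k^{-\beta/2})\ge c\beta\ln k.$$

(2) Let $\varepsilon$ be the supremum, and let $\bar a,\bar z$ be the means of the $a_i,z_i$. Averaging over the uniform distributions on the $m$-element subsets of $[k]$ gives
$$|\varphi(\ln m)-\bar z-\theta\ln m|\le\varepsilon,\qquad\varphi(s)=\frac{1-\bar ae^{-\beta s}}{\beta(1+\beta)}.$$
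On $[0,L]$ we have $\varphi''\le-\beta/(2e^2)$. Comparing the subset sizes $1$, $m=\lceil\sqrt k\rceil$ and $k$ gives
$$2\varepsilon\ge\frac\beta{4e^2}\ln m\,\ln\frac km\ge c\beta\ln^2k.\qquad∎$$

Thus the error in Theorem 3.1 has the optimal order for large $k\ge\ln n$ and $1/k\le\delta\le1/2$. The error in Theorem 4.1 has the optimal order for fixed $\delta$ and all $3\le k\le n$. This loss has $\max F\asymp\ln n$, so the exponent $\varepsilon D$ in Corollary 3.5 is also optimal for small $\varepsilon$.

### 5.2. The exceptional set is necessary

Sliding freely is a curvature inequality at every point. One could hope for a shadow whose superprediction set slides inside $\operatorname{spr}(\theta_1\ell_{\log})$, while $\operatorname{spr}(\theta_0\ell_{\log})$ slides inside it, with $\theta_1/\theta_0$ close to one. The next result shows that no universal bound on this ratio exists. The proof uses rapidly oscillating corrugations, a device familiar from convex integration.

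**Theorem 5.2.** *For every $n\ge3$ and $0<\varepsilon<1/4$, there is a fair, strictly proper, 1-mixable loss, smooth in the interior, with the following properties. All its relative radii lie in $[\varepsilon/2,1-\varepsilon/2]$. Every shadow with at least two outcomes has a relative radius at most $2\varepsilon$ at one point, and a relative radius at least $1-2\varepsilon$ at another.*

*Proof.* Put $Q(x)=\sum_jx_j^2$ and $x(A)=\sum_{j\in A}x_j$. If $\pi,\pi'\in\Delta^n$ have disjoint supports, then $t\mapsto Q(t\pi+(1-t)\pi')$ is a quadratic with leading coefficient at least $2/n$. On $[1/3,2/3]$ it is 2-Lipschitz, and its range has length at least $1/(18n)$.

Choose $\rho>0$ and smooth periodic functions $\chi_A:\mathbb R\to[0,1]$, indexed by $A\subset[n]$, with disjoint supports. We require that, for each $A$, every interval of length $1/(18n)$ contain an interval of length $\rho$ on which $\chi_A=1$.

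Choose a smooth function $\zeta$, compactly supported in $(0,1)$, such that $0\le\zeta(t)\le1/(t(1-t))$, with the upper bound attained on $[1/3,2/3]$. For large $\omega$, define
$$F(x)=\tfrac12H(x)+\frac{1/2-\varepsilon}{\omega^2}\sum_A\chi_A(Q(x))\,\zeta(x(A))\cos(\omega x(A)).$$
This function vanishes at the vertices.

Let $v$ be tangent to the face of $\Delta^n$ containing $x$ in its relative interior, with $\sum_jv_j^2/x_j=1$. Then $\|v\|_2\le1$, and the Cauchy–Schwarz inequality gives $v(A)^2\le x(A)(1-x(A))$. Uniformly in $x$ and $v$, as $\omega\to\infty$,
$$-D^2F(x)[v,v]=\tfrac12+(\tfrac12-\varepsilon)\sum_A\chi_A(Q(x))\,\zeta(x(A))\,v(A)^2\cos(\omega x(A))+o(1).\tag{5.1}$$
At most one term of the sum is nonzero. So for large $\omega$, the right side lies in $[\varepsilon/2,1-\varepsilon/2]$.

The proper loss with Bayes risk $F$ is $\frac12\ell_{\log}$ plus a function smooth on the closed simplex. It is strictly proper, and it is 1-mixable by the converse quoted in Section 2.

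Given a frame, let $\pi=\mu_1$, let $\pi'$ be the mean of the other $\mu_i$, and let $A=\operatorname{supp}\pi$. Take
$$x=t\pi+(1-t)\pi',\qquad v=\sqrt{t(1-t)}\,(\pi-\pi').$$
Then $x(A)=t$, $\sum_jv_j^2/x_j=1$ and $v(A)^2=t(1-t)$. There is a subinterval of $[1/3,2/3]$ of length at least $\rho/2$ on which $\chi_A(Q(x))=1$. On it, (5.1) equals
$$\tfrac12+(\tfrac12-\varepsilon)\cos\omega t+o(1).$$
Once $\omega\rho/2$ exceeds the period of the cosine, both values $\pm1$ occur. This threshold does not depend on the frame. ∎

## 6. Conclusions

- The comparison of [CW23] bounds a mixable loss by the log loss. With many outcomes, this bound forces approximate equality with a multiple of the log loss on a large subgame. The multiple is the Bayes risk of the uniform distribution divided by $\ln n$.
- The size of the subgame depends on the meaning of "approximate". It is $n^{\Theta(\varepsilon)}$ for curvature at most points, and $\exp\Theta(\sqrt{\varepsilon\ln n})$ for superprediction sets. For curvature at all points, no such subgame need exist.
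- For losses such as the Brier score, where $\eta\max F$ stays bounded, the multiple tends to zero and Corollary 3.5 does not apply. We do not know whether the threshold of order $\ln\ln n$ in that corollary can be replaced by one independent of $n$.

## Appendix A. Concentration

The following is the usual martingale proof of Bernstein's inequality, applied to a Bayes risk.

**Lemma A.1.** *Let $x$ have $n$ independent coordinates in $[0,b]$, with $b\le1$ and $\mathbb E|x|=1$. Let $\Psi$ be either $|\cdot|$ or a member of $\mathcal M_n$. Then for $\tau>0$,*
$$\mathbb P\big(|\Psi(x)-\mathbb E\Psi(x)|>\tau\big)\le6\exp\Big(-\frac\tau{5L\sqrt b}\Big).$$

*Proof.* Note that $b\ge1/n$. Let $x^{(j)}$ be $x$ with its $j$th coordinate set to zero. By monotonicity and (2.3),
$$Y_j=\mathbb E\big[\Psi(x)-\Psi(x^{(j)})\mid x_1,\dots,x_j\big]\in[0,\,3Lx_j+1/n].$$
The $j$th increment of the Doob martingale of $\Psi(x)$ is $Y_j-\mathbb E[Y_j\mid x_1,\dots,x_{j-1}]$. Its absolute value is at most $4Lb$. Its conditional variance is at most $\mathbb E(3Lx_j+1/n)^2$, and these bounds sum to at most $20L^2b$.

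Take $\lambda=1/(5L\sqrt b)$. Applying $e^y\le1+y+y^2$, valid for $|y|\le1$, to one increment at a time gives
$$\mathbb E\,e^{\pm\lambda(\Psi(x)-\mathbb E\Psi(x))}\le e.$$
Markov's inequality completes the proof. ∎
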